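# Logarithmic derivatives of Hörmander type diffusion processes and harmonic numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivatives of the transition density $p$ of a Hörmander type diffusion are bounded by multiples of $p^{1-\delta}$, a fact used in the analysis of regression methods for Bermudan derivatives. We ask how large the loss $p^{-\delta}$ really is in each direction. For $C_b^\infty$ coefficients satisfying the condition (UFG) of order $\ell\ge2$, we replace it, for first derivatives, by a power of $\log(1/p)$ given by harmonic numbers. For $\ell\ge4$, the best power that is valid for all such semigroups in directions of weight $j$ is within $2$ of $j\log(e\ell/j)$, where the drift is counted as a space-time direction of weight $2$. In the directions of the noise it is within $1/5$ of $\log\ell$.

JEL classification: C63, C65

Mathematics Subject Classification (2020): 60J60, 60H30, 35H10

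## 1 Introduction

Error bounds for Monte Carlo methods often require the derivatives of a transition density $p$ to be small wherever $p$ is small. Kusuoka–Morimoto [11] use the estimate $|\partial p|\le C_\delta\,p^{1-\delta}$ from [10] to show that $p$ is nearly constant on each cell of their random system of piecewise polynomials. This estimate does not say how $C_\delta$ depends on $\delta$, and it treats all directions alike. On a closed Riemannian manifold the loss is only $(\log (1/p))^{1/2}$, by Hamilton's inequality [7]; see also Sheu [14]. Inequalities of Hamilton's kind were obtained for degenerate operators under curvature conditions by Baudoin–Bonnefont [1], Kim [8] and Wang [16], and for Kolmogorov type operators by Baudoin–Gordina–Mariano [2]. Neel–Sacchelli [13] bound logarithmic derivatives under the strong Hörmander condition, away from abnormal minimizers. Here we allow a general drift and ask how the power of the logarithm depends on the direction of differentiation.

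Let $C_b^\infty$ denote the smooth functions that are bounded together with all their derivatives. Let $V_0,\dots,V_d\in C_b^\infty(\mathbf R^N;\mathbf R^N)$, and let $(B^1,\dots,B^d)$ be a Brownian motion. We write $X_t=X(t,x)$ for the solution of
$$dX_t=V_0(X_t)\,dt+\sum_{i=1}^dV_i(X_t)\circ dB^i_t,\qquad X_0=x,$$
and put $P_tf(x)=\mathbb E[f(X(t,x))]$. The generator is $L=\frac12\sum_{i=1}^dV_i^2+V_0$.

Let $\mathcal A^*$ be the set of nonempty words in the letters $0,\dots,d$, and let $\mathcal A^{**}$ be $\mathcal A^*$ without the one-letter word $0$. The weight $\|\alpha\|$ of a word is its length, with each letter $0$ counted twice. Put $V_{[i]}=V_i$ and $V_{[\alpha*i]}=[V_{[\alpha]},V_i]$, where $*$ denotes concatenation. We use the same hypothesis as [11].

**(UFG)$_\ell$** Each $V_{[\alpha]}$, $\alpha\in\mathcal A^{**}$, is a linear combination, with $C_b^\infty$ coefficients, of the $V_{[\beta]}$ with $\beta\in\mathcal A^{**}$ and $\|\beta\|\le\ell$.

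Let $I=\{\alpha\in\mathcal A^*;\ \|\alpha\|\le\ell\}$. We define vector fields on space-time by
$$W_0=V_0-\partial_t,\qquad W_\alpha=V_{[\alpha]}\quad(\alpha\in\mathcal A^{**}).$$
Let $H_m=1+\frac12+\dots+\frac1m$, with $H_0=0$, and put
$$K_+(1,\ell)=H_\ell-\tfrac12,\qquad K_+(j,\ell)=j\,(1+H_\ell-H_j)\quad(2\le j\le\ell).$$

**Theorem 1** *Assume (UFG)$_\ell$ with $\ell\ge2$. There is a constant $C$ with the following property. Let $f\in C_b^\infty(\mathbf R^N)$, $0\le f\le1$, $t>0$ and $P_tf(x)>0$, and put $\Lambda=2+\log(1/P_tf(x))$. Then for $\alpha\in I$ and $j=\|\alpha\|$,*
$$|W_\alpha P_tf(x)|\le C\,(1\wedge t\Lambda)^{-j/2}\,\Lambda^{K_+(j,\ell)}\,P_tf(x).$$

To measure the accuracy of these exponents, call $\kappa\ge0$ *admissible for* $(j,\ell)$ if the following holds. For all $N$ and $d$ and every system satisfying (UFG)$_\ell$, there is a $C$ such that
$$|W_\alpha P_tf(x)|\le C\Lambda^\kappa P_tf(x),\qquad \|\alpha\|=j,\ t\ge1,$$
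for all $f$ and $x$ as in Theorem 1. Let $\kappa(j,\ell)$ be the infimum of the admissible numbers, and put
$$K_-(j,\ell)=2\lfloor j/2\rfloor+j\,\big(H_{\lfloor\ell/2\rfloor}-H_{\lfloor j/2\rfloor}\big).$$

**Theorem 2** *Let $\ell\ge4$ and $1\le j\le\ell$. Then $K_-(j,\ell)\le\kappa(j,\ell)\le K_+(j,\ell)$. In particular,*
$$j\log\frac{e\ell}{j}-2\ \le\ \kappa(j,\ell)\ \le\ j\log\frac{e\ell}{j},\qquad\text{and}\qquad|\kappa(1,\ell)-\log\ell|<\frac15 .$$
*For each $\ell$, the lower bounds come from one system with analytic periodic coefficients, in which $V_1,\dots,V_d$ commute and Hörmander's condition holds uniformly. For $j=2$ the direction responsible is $W_0$.*

So Hamilton's power $1/2$ fails for the gradient $(V_1,\dots,V_d)$, and no power independent of $\ell$ can replace it. The power needed for this gradient is nevertheless only about $\log\ell$, against about $\ell$ for the brackets of highest weight. The two bounds of Theorem 2 agree when $j=\ell$ is even. In the other cases we do not determine $\kappa(j,\ell)$ exactly.

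Theorem 1 is proved in Sections 2–4 and Theorem 2 in Sections 5 and 6. In Section 7 we return to the transition density. The only result of Malliavin calculus used for the two theorems is Kusuoka's supremum norm estimate [9]. Splitting a derivative into a part that is integrated by parts and a remainder that contracts is an idea familiar from Hairer–Mattingly [6], and Proposition 9 follows the method of Li–Yau [12]. Drifts of one sign that vanish to high order go back to Ben Arous–Léandre [3], and our product drift is related to the potential $x^2y^2$ studied by Simon [15].

## 2 Preliminary results

In Sections 2–4 we assume (UFG)$_\ell$ with $\ell\ge2$. Constants $C$ depend only on $\ell$ and the vector fields. For an integer $q\ge2$, let
$$\mathcal C_q=\{f\in C_b^\infty(\mathbf R^N);\ e^{-q}\le f\le1\}.$$
We take $f\in\mathcal C_q$ and write $u(t,x)=P_tf(x)$. Then $e^{-q}\le u\le1$ and $\partial_tu=Lu$, and all derivatives of $u$ are bounded on $[0,T]\times\mathbf R^N$ for each $T$.

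**Proposition 3** *For $g\in C_b^\infty(\mathbf R^N)$, $s\in(0,1]$, $\alpha\in I\setminus\{0\}$ and $i=1,\dots,d$,*
$$\|P_s(V_{[\alpha]}g)\|_\infty\le Cs^{-\|\alpha\|/2}\|g\|_\infty,\qquad\|P_s(V_i^2g)\|_\infty\le Cs^{-1}\|g\|_\infty .$$

For compactly supported $g$ this is due to Kusuoka [9]; it is restated in [4, Theorem 6]. The general case follows by multiplying $g$ by expanding cutoff functions and using dominated convergence.

We give $\mathbf R^I$ the maximum norm $|\cdot|$, and matrices the corresponding operator norm. For $r\in(0,1]$, let
$$w=(w_\alpha)_{\alpha\in I},\qquad w_\alpha=r^{\|\alpha\|}W_\alpha u .$$

**Proposition 4** *There are smooth matrix valued functions $A_0,\dots,A_d$ on $\mathbf R^N$, depending on $r$ but satisfying $|A_i|\le C$ uniformly in $r$, such that*
$$(\partial_t-L)w=r^{-1}\sum_{i=1}^dA_iV_iw+r^{-2}A_0w. \tag{1}$$

*Proof.* This is the usual commutator computation (compare [5]). We have $[W_\alpha,V_i]=V_{[\alpha*i]}$ for every $\alpha\in\mathcal A^*$, and $[W,V^2]=2V[W,V]+[[W,V],V]$. Hence
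$$(\partial_t-L)W_\alpha u=[W_\alpha,L]u=\sum_{i=1}^d\Big(V_iV_{[\alpha*i]}u+\frac12V_{[\alpha*i*i]}u\Big)+V_{[\alpha*0]}u .$$
Expand each bracket of weight greater than $\ell$ by (UFG)$_\ell$. The right side becomes a combination, with $C_b^\infty$ coefficients, of terms $V_iW_\beta u$ with $\|\beta\|\le\|\alpha\|+1$ and terms $W_\beta u$ with $\|\beta\|\le\|\alpha\|+2$, where $\beta\in I$. Multiplying by $r^{\|\alpha\|}$ and using $r\le1$ gives (1). ∎

Fix $x$, and let $R_s$ be the matrix solution of the Itô equation
$$dR_s=R_s\Big(r^{-1}\sum_{i=1}^dA_i(X_s)\,dB^i_s+r^{-2}A_0(X_s)\,ds\Big),\qquad R_0=\mathrm{Id}.$$

**Proposition 5** (1) *For $0\le s\le t$ we have $w(t,x)=\mathbb E[R_s\,w(t-s,X_s)]$.*

(2) *There is a $c\in(0,(2\ell)^{-1/2}]$, independent of $q$, $r$ and $x$, such that*
$$\mathbb E\big[(1+|R_s-\mathrm{Id}|)^q\big]\le\frac{11}{10},\qquad 0\le s\le(cr/q)^2 .$$

*Proof.* By Itô's formula and Proposition 4, $R_sw(t-s,X_s)$ has no drift. It is a martingale, because $R$ has moments of all orders and $w$ is bounded with bounded derivatives. This proves the first assertion.

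Let $a_m$ be the supremum of $\mathbb E[|R_s-\mathrm{Id}|^m]^{1/m}$ over $s\le(cr/q)^2$, where $c\le 1$. For $m\ge2$, the constant in the Burkholder–Davis–Gundy inequality for $L^m$ norms is $O(\sqrt m)$. Together with Minkowski's inequality this gives
$$a_m\le C\Big(\frac{c\sqrt m}{q}+\frac{c^2}{q^2}\Big)(1+a_m).$$
For small $c$ it follows that $a_m\le Cc\sqrt m/q$ for $2\le m\le q$. The same bound holds for $m=1$, since $a_1\le a_2$. Therefore
$$\mathbb E\big[(1+|R_s-\mathrm{Id}|)^q\big]-1\le\sum_{m=1}^q\frac{q^ma_m^m}{m!}\le\sum_{m=1}^\infty(eCc)^m,$$
which is at most $1/10$ when $c$ is small. ∎

This $c$ is fixed from now on.

## 3 A one-step inequality

Proposition 3 bounds derivatives by a supremum norm. If we apply it to a truncation of $u$, we obtain a bound by the value $u(t,x)$, at the price of leaving out an event of small probability.

**Proposition 6** *Let $0<\tau\le t\wedge1$, $x\in\mathbf R^N$ and $\alpha\in I$. There are a time $s\in[\tau/2,\tau]$ and a random variable $\chi$ with values in $[0,1]$ such that $\mathbb P(\chi\ne1)\le1/10$ and*
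$$\big|\mathbb E[\chi\,(W_\alpha u)(t-s,X_s)]\big|\le C\tau^{-\|\alpha\|/2}u(t,x).$$

*Proof.* Take a smooth function $\psi$ on $[0,\infty)$ with $0\le\psi'\le1$, such that $\psi(z)=z$ for $z\le10$ and $\psi'(z)=0$ for $z\ge11$. Put
$$a=u(t,x),\qquad v=a\,\psi(u/a),\qquad\chi=\psi'\big(u(t-s,X_s)/a\big).$$
Then $0\le v\le11a$, and the expectation to be estimated equals $\mathbb E[(W_\alpha v)(t-s,X_s)]$. Since $\mathbb E[u(t-s,X_s)]=a$, Markov's inequality gives $\mathbb P(\chi\ne1)\le1/10$ for every $s$.

If $\alpha\ne0$, take $s=\tau$ and apply Proposition 3 to $v(t-s,\cdot)$.

If $\alpha=0$, consider $\mu(s)=\mathbb E[v(t-s,X_s)]\in[0,11a]$. By the mean value theorem, $|\mu'(s)|\le22a/\tau$ for some $s\in[\tau/2,\tau]$. Since $W_0=L-\partial_t-\frac12\sum_iV_i^2$, we have
$$\mathbb E[(W_0v)(t-s,X_s)]=\mu'(s)-\frac12\sum_{i=1}^dP_s\big(V_i^2v(t-s,\cdot)\big)(x).$$
The second estimate of Proposition 3 completes the proof. ∎

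For $j=1,\dots,\ell$, let
$$S_j(t)=\max_{\|\alpha\|=j}\ \sup_{x\in\mathbf R^N}\frac{|W_\alpha u(t,x)|}{u(t,x)^{1-1/q}} .$$

**Proposition 7** *There is a constant $C_1$, independent of $q$ and $f$, such that for $r\in(0,1]$, $\tau=(cr/q)^2$, $t\ge\tau$ and $j=1,\dots,\ell$,*
$$r^jS_j(t)\le e^{-1/q}\sup_{t-\tau\le t'\le t}\ \max_{1\le i\le\ell}r^iS_i(t')+C_1q^{j-1}. \tag{2}$$

*Proof.* Fix $x$ and a word $\alpha$ of weight $j$, and take $s$ and $\chi$ from Proposition 6. Write $\bar w=w(t-s,X_s)$. By Proposition 5(1),
$$w_\alpha(t,x)=\mathbb E\Big[\Big(1-\frac{2\chi}q\Big)\bar w_\alpha+\big((R_s-\mathrm{Id})\bar w\big)_\alpha\Big]+\frac2q\,\mathbb E[\chi\bar w_\alpha]. \tag{3}$$
By Proposition 6 and $u\le1$, the last term is bounded in absolute value by
$$Cq^{-1}r^j\tau^{-j/2}u(t,x)\le C_1q^{j-1}u(t,x)^{1-1/q}.$$

Put $\rho=|R_s-\mathrm{Id}|$ and $G=1-2\chi/q+\rho$. Since $1-2\chi/q\in[0,1]$, convexity gives
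$$G^q\le(1-2\chi/q)^q+(1+\rho)^q-1 .$$
Propositions 5(2) and 6 then yield $\mathbb E[G^q]\le e^{-2}+\frac1{10}+\frac1{10}<e^{-1}$.

Let $S$ be the supremum appearing in (2). By Hölder's inequality, the first term on the right of (3) is bounded in absolute value by
$$S\,\mathbb E\big[G\,u(t-s,X_s)^{1-1/q}\big]\le S\,\mathbb E[G^q]^{1/q}\,u(t,x)^{1-1/q}\le e^{-1/q}S\,u(t,x)^{1-1/q}.$$
Dividing by $u(t,x)^{1-1/q}$ proves (2). ∎

## 4 Proof of Theorem 1

The scale $r$ in Proposition 7 is free, and we use a different scale for each weight. Harmonic numbers enter through the inequality
$$i\,(1+H_j-H_i)\le j,\qquad i,j\ge1. \tag{4}$$
For $j\ge i$ it holds because each term of $H_j-H_i$ is at most $1/i$. For $j<i$ it holds because each term of $H_i-H_j$ is at least $1/i$.

**Proposition 8** *Let $b_j=j(1+H_\ell-H_j)$. For $f\in\mathcal C_q$, $t>0$, $\alpha\in I$ and $j=\|\alpha\|$,*
$$|W_\alpha\log u(t,x)|\le C(1\wedge qt)^{-j/2}q^{b_j}.$$

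*Proof.* The number
$$M=\sup_{0<t\le1/q}\ \max_{1\le j\le\ell}\ (qt)^{j/2}q^{-b_j}S_j(t)$$
is finite, since $u\ge e^{-q}$ and $u$ has bounded derivatives. Fix $t\le1/q$ and $j$, and choose
$$r=(qt)^{1/2}q^{-(H_\ell-H_j)}\le1 .$$
Then $r^j=q^j(qt)^{j/2}q^{-b_j}$ and $\tau=(cr/q)^2\le t/(2\ell q)$. For $t'\in[t-\tau,t]$ we therefore have $(t/t')^{\ell/2}\le e^{1/(2q)}$, and (4) gives
$$r^iS_i(t')\le M\,(t/t')^{i/2}\,q^{\,i(1+H_j-H_i)}\le Me^{1/(2q)}q^j,\qquad i=1,\dots,\ell .$$
Insert this in (2), divide by $q^j$, and take the supremum over $t$ and $j$. The result is
$$M\le e^{-1/(2q)}M+C_1/q,$$
so that $M\le4C_1$. Since $u^{1-1/q}\le eu$, the assertion follows for $t\le1/q$. For $t>1/q$, apply it at time $1/q$ to $P_{t-1/q}f\in\mathcal C_q$. ∎

For $j\ge2$ we have $b_j=K_+(j,\ell)$. The exponent $b_1=H_\ell$ can be lowered, because the equation for $\log u$ ties the directions of weight $1$ to $W_0$.

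**Proposition 9** *Let $f\in\mathcal C_q$, $r\in(0,1]$ and $t\ge r^2$. Suppose that $|W_\alpha\log u|\le r^{-\|\alpha\|}$ on $[t-r^2,t]\times\mathbf R^N$ for all $\alpha\in I$ with $\|\alpha\|\ge2$. Then*
$$|V_i\log u(t,x)|\le C/r,\qquad x\in\mathbf R^N,\ i=1,\dots,d .$$

*Proof.* Put $z=w/u$, so that $z_\alpha=r^{\|\alpha\|}W_\alpha\log u$. Let
$$\tilde L=L+\sum_{i=1}^d(V_i\log u)V_i,\qquad\Phi=\sum_{\alpha\in I}z_\alpha^2,\qquad Q=\sum_{i=1}^d\sum_{\alpha\in I}(rV_iz_\alpha)^2 .$$
Dividing (1) by $u$, we find
$$r^2(\partial_t-\tilde L)z=\sum_{i=1}^dA_i\,(rV_iz+z_iz)+A_0z .$$
Consequently
$$r^2(\partial_t-\tilde L)\Phi\le-Q+C\big(\Phi^{1/2}Q^{1/2}+\Phi^{3/2}+\Phi\big)\le-\tfrac12Q+C(1+\Phi^{3/2}).$$

The equation $\partial_tu=Lu$ can be written as
$$\sum_{i=1}^drV_iz_i=-\sum_{i=1}^dz_i^2-2z_0 .$$
By hypothesis $|z_\alpha|\le1$ whenever $\|\alpha\|\ge2$, and this includes $z_0$. The Cauchy–Schwarz inequality therefore gives $Q\ge d^{-1}((\Phi-C)^+)^2$. So there are constants $c_2,C_2>0$ such that
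$$r^2(\partial_t-\tilde L)\Phi\le-c_2\Phi^2+C_2\qquad\text{on }[t-r^2,t]\times\mathbf R^N .$$
The function
$$\bar\Phi(s)=\frac{r^2}{c_2(s-t+r^2)}+(C_2/c_2)^{1/2}$$
satisfies the reverse inequality and tends to infinity as $s\downarrow t-r^2$. Both $\Phi$ and the coefficients of $\tilde L$ are bounded, so the weak maximum principle gives $\Phi\le\bar\Phi$. At time $t$ this reads $\Phi\le C$. ∎

Now take $r=c'(1\wedge qt)^{1/2}q^{-b_2/2}$, where $c'>0$ is a small constant. Since $b_2\ge2$, we have $r^2\le t/2$. Since $b_j/j\le b_2/2$ for $j\ge2$, Proposition 8 shows that the hypothesis of Proposition 9 holds. As $b_2/2=H_\ell-\frac12$, we obtain
$$|W_\alpha\log P_tf|\le C(1\wedge qt)^{-j/2}q^{K_+(j,\ell)},\qquad f\in\mathcal C_q,\ \alpha\in I,\ j=\|\alpha\|. \tag{5}$$

Finally, let $f,t,x,\Lambda$ be as in Theorem 1. Put $q=\lceil\Lambda\rceil$ and $\tilde f=e^{-q}+(1-e^{-q})f\in\mathcal C_q$. Then $P_t\tilde f(x)\le2P_tf(x)$ and $W_\alpha P_t\tilde f=(1-e^{-q})W_\alpha P_tf$. Applying (5) to $\tilde f$ proves Theorem 1. ∎

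## 5 Product drift case

Let $n\ge1$ and $N=d=n+1$. In coordinates $(x,y)\in\mathbf R^n\times\mathbf R$, we take
$$V_i=\partial_{x_i}\ \ (1\le i\le n),\qquad V_{n+1}=\sin y\,\partial_y,\qquad V_0=g(x)\,\partial_y,\qquad g(x)=\prod_{i=1}^n\sin^2x_i. \tag{6}$$
For $\nu\in\{1,2\}^n$, the field $(\partial^\nu g)\partial_y$ is, up to sign, a bracket of weight at most $2n+2$. Moreover
$$\sum_{\nu\in\{1,2\}^n}(\partial^\nu g)^2=\prod_{i=1}^n(\sin^22x_i+4\cos^22x_i)\ge1 .$$
So Hörmander's condition holds uniformly, and (UFG)$_{2n+2}$ is satisfied.

Write the process as $(X,Y)$, and put $\beta=B^{n+1}$. Then $X^i=x_i+B^i$ and $dY=g(X)\,dt+\sin Y\circ d\beta$. We study
$$F(x,y)=\mathbb P\big(Y_2<0\mid X_0=x,\ Y_0=y\big).$$
Since $g\ge0$, the comparison theorem shows that $Y$ never leaves $[0,\infty)$ once it has entered this set. In particular $F(x,0)=0$.

Let $Y_0=-2\arctan\varepsilon$ with $\varepsilon>0$. As long as $|Y|<\pi$, the process $Z=-\tan(Y/2)$ satisfies
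$$Z_t=e^{\beta_t}\Big(\varepsilon-\frac12\int_0^te^{-\beta_s}(1+Z_s^2)\,g(X_s)\,ds\Big).$$
In particular $0<Z_t\le\varepsilon e^{\beta_t}$ until $Y$ reaches $0$. With $J_T=\int_0^Te^{-\beta_s}g(X_s)\,ds$, this gives two implications.

(a) If $T\ge2$, $J_T<\varepsilon$ and $\varepsilon e^{\beta_s}\le1$ on $[0,T]$, then $Y_2<0$.

(b) If $T\le2$ and $J_T>2\varepsilon$, then $Y_2\ge0$.

We also need a standard tube estimate.

**Proposition 10** *Let $B$ be a one-dimensional Brownian motion, $\eta>0$, and $b\in C^1([0,T])$ with $b(0)=0$. Then*
$$\mathbb P\Big(\sup_{s\le T}|B_s-b(s)|\le\eta\Big)\ge\exp\Big(-\frac{\pi^2T}{8\eta^2}-\frac12\int_0^Tb'(s)^2ds\Big).$$

*Proof.* For $b=0$, stop the martingale $e^{\pi^2s/(8\eta^2)}\cos(\pi B_s/(2\eta))$ at the exit time from $(-\eta,\eta)$. The general case follows from the Cameron–Martin formula, Jensen's inequality and the symmetry of the centered tube. ∎

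Let $q$ be a large integer. For $i=1,\dots,n+1$, put
$$\theta_i=H_{n+1}-H_i,\qquad r_i=q^{-\theta_i},\qquad T_i=r_i^2/q .$$
Thus $r_1<\dots<r_{n+1}=1$. Since $(i+1)(\theta_i-\theta_{i+1})=1$, downward induction on $i$ gives
$$i(1+\theta_i)+\sum_{k=i}^n\theta_k=n+1,\qquad\text{that is,}\qquad T_i\Big(\frac{r_i}q\Big)^{2(i-1)}\prod_{k=i}^nr_k^2=q^{-2n-1}. \tag{7}$$
We start from $x^*=(r_1,\dots,r_n)$ and bring the coordinates close to zero one at a time. By (7), the contribution of each stage to $J$ has the same bound.

**Proposition 11** *There are a constant $C_3$ and a positive integer $A$, depending only on $n$, such that for $\varepsilon=C_3q^{-2n-1}$ and $y^*=-2\arctan\varepsilon$,*
$$F(x^*,y^*)\ge e^{-Aq}\qquad\text{for all large }q .$$

*Proof.* Let $t_0=0$ and $t_i=T_1+\dots+T_i$. For $i=1,\dots,n$, let $G_i$ be the event that
$$\Big|B^k_{t_{i-1}+s}-B^k_{t_{i-1}}+1_{\{k=i\}}\frac{r_is}{T_i}\Big|\le\frac{r_i}q,\qquad0\le s\le T_i,\ k=1,\dots,n+1 .$$
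We have $T_i/(r_i/q)^2=r_i^2/T_i=q$, so Proposition 10 gives $\mathbb P(G_i)\ge e^{-Cq}$.

On $G_1\cap\dots\cap G_n$, the following bounds hold during $[t_{i-1},t_i]$:
$$|X^k|\le nr_i/q\quad(k<i),\qquad|X^k|\le(n+1)r_k\quad(i\le k\le n),\qquad|\beta|\le n .$$
By (7), $J_{t_n}\le Cq^{-2n-1}$. Also $|X^k_{t_n}|\le n/q$ for every $k\le n$.

For the last stage, put $s_m=(2^m-1)/q$. Let $G_{n+1}$ be the event that
$$|B^k_{t_n+s}-B^k_{t_n+s_m}|\le2^{2m/3}/q,\qquad s_m\le s\le s_{m+1},\ m\ge0,\ k\le n,$$
and
$$\big|\beta_{t_n+s}-\beta_{t_n}-(2n+\tfrac12)\log(1+qs)\big|\le1,\qquad0\le s\le2 .$$
Proposition 10 and the independence of increments give
$$\mathbb P(G_{n+1})\ge\exp\Big(-\frac{n\pi^2q}{8}\sum_{m\ge0}2^{-m/3}-\frac{\pi^2}4-\frac{(2n+\frac12)^2q}{2}\Big)\ge e^{-Cq}.$$

On $G_1\cap\dots\cap G_{n+1}$ we have $|X^k_{t_n+s}|\le Cq^{-1}(1+qs)^{2/3}$. Hence
$$J_{t_n+2}-J_{t_n}\le Cq^{-2n}\int_0^\infty(1+qs)^{-2n/3-1/2}\,ds\le Cq^{-2n-1}.$$
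Choose $C_3$ so that $J_{t_n+2}<\varepsilon$ on this event. On the same event $e^{\beta_s}\le Cq^{2n+1/2}$ for $s\le t_n+2$, so $\varepsilon e^{\beta_s}\le1$ when $q$ is large. By (a), $Y_2<0$. The events $G_1,\dots,G_{n+1}$ are independent, and the assertion follows. ∎

**Proposition 12** *There is a constant $M>1$ such that $x'=(Mr_1,r_2,\dots,r_n)$ satisfies $F(x',y^*)\le e^{-2Aq}$ for all large $q$.*

*Proof.* Outside an event of probability at most $2(n+1)e^{-M^2q/8}$, we have $|B^k_s|\le Mr_1/2$ for all $s\le T_1$ and $k\le n+1$. Since $r_2/r_1=q^{1/2}$, we have $Mr_1\le r_2\le1$ for large $q$. Then, on $[0,T_1]$,
$$Mr_1/2\le X^1\le3/2,\qquad r_k/2\le X^k\le3/2\quad(2\le k\le n),\qquad|\beta|\le1 .$$
By (7) with $i=1$, we get $J_{T_1}\ge C^{-1}M^2q^{-2n-1}$, with $C$ independent of $M$. Choose $M$ so that $M^2>2CC_3$ and $M^2/8>2A$, and apply (b). ∎

## 6 Proof of Theorem 2

**Proposition 13** *Consider the system (6). Let $1\le j\le2n+3$, $j\ne2$, and $m=\lfloor j/2\rfloor$. There is an $\alpha\in\mathcal A^{**}$ of weight $j$ with the following property. If $\kappa\ge0$ and, for some $C$,*
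$$\|V_{[\alpha]}\log P_2f\|_\infty\le Cq^\kappa\qquad\text{for all }q\ge2,\ f\in\mathcal C_q, \tag{8}$$
*then $\kappa\ge2m+j(H_{n+1}-H_m)$.*

*Proof.* Suppose that the flow of $V_{[\alpha]}$ or of $-V_{[\alpha]}$ carries $(x^*,y^*)$, in time $\sigma$, to a point where $F\le e^{-2Aq}$. Take $f_\nu\in C_b^\infty$ with $0\le f_\nu\le1$ and $f_\nu\to1_{\{y<0\}}$ pointwise. Apply (8) to $(e^{-2Aq}+f_\nu)/2\in\mathcal C_{3Aq}$, integrate along the flow, and let $\nu\to\infty$. By Proposition 11,
$$Aq-\log2\le C\sigma q^\kappa .$$
So it suffices to find $\alpha$ such that, for all large $q$,
$$\sigma\le Cq^{\,1-2m-j(H_{n+1}-H_m)}. \tag{9}$$

For $j=1$ we take $V_1$ and move to $(x',y^*)$, using Proposition 12. Then $\sigma\le Mr_1=Mq^{1-H_{n+1}}$, which is (9).

For $j\ge3$ we move in the $y$ direction to $(x^*,0)$, where $F=0$. The distance is at most $2\varepsilon$.

If $j=2m$, take the bracket $\pm(\partial_{x_1}^2\cdots\partial_{x_{m-1}}^2g)\,\partial_y$. It has weight $2m$, and its coefficient at $x^*$ is of order $\prod_{k=m}^nr_k^2$. By (7),
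$$\sigma\le Cq^{-2n-1}\prod_{k=m}^nr_k^{-2}=Cq^{\,1-2m-2m\theta_m}.$$

If $j=2m+1$ and $m\le n$, take $\pm(\partial_{x_1}^2\cdots\partial_{x_{m-1}}^2\partial_{x_m}g)\,\partial_y$. Its coefficient at $x^*$ is of order $r_m^{-1}\prod_{k=m}^nr_k^2$, so $\sigma\le Cq^{1-2m-(2m+1)\theta_m}$.

If $j=2n+3$, bracket the field used for $j=2n+2$ with $V_{n+1}$. This multiplies its coefficient by $\cos y$, so $\sigma\le Cq^{-2n-1}$.

In each case (9) holds. ∎

We now prove Theorem 2. The upper bound $\kappa(j,\ell)\le K_+(j,\ell)$ is contained in Theorem 1. For the lower bound, take $n+1=\lfloor\ell/2\rfloor$. The system (6) then satisfies (UFG)$_\ell$. Let $\kappa$ be admissible for $(j,\ell)$. For $f\in\mathcal C_q$ we have $\Lambda\le2q$, so
$$|W_\alpha\log P_tf|\le Cq^\kappa,\qquad\|\alpha\|=j,\ t\ge1 .$$
If $j\ne2$, Proposition 13 gives $\kappa\ge K_-(j,\ell)$.

Let $j=2$. For the system (6), the only nonzero $W_\alpha$ of weight $2$ is $W_0$. We apply Section 4 with order $2n+2$, for which $b_i/i\le H_{2n+2}-\frac56$ when $i\ge3$. Put
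$$\gamma=\max\{\kappa/2,\ H_{2n+2}-\tfrac56\}.$$
By admissibility and Proposition 8, the hypothesis of Proposition 9 holds at $t=2$ with $r=c'q^{-\gamma}$ and $c'$ small. Hence (8) holds for $V_1$ with exponent $\gamma$, and Proposition 13 gives $\gamma\ge H_{n+1}$. But $H_{2n+2}-H_{n+1}<\log2<\frac56$. Therefore $\kappa\ge2H_{n+1}=K_-(2,\ell)$.

It remains to check the numerical bounds. From $H_\ell-H_j\le\log(\ell/j)$ we get $K_+(j,\ell)\le j\log(e\ell/j)$. With $m=\lfloor j/2\rfloor$, we have
$$K_-(j,\ell)\ge2m+j\log\frac{n+2}{m+1}\ge2m+j\log\frac\ell j-j\log\frac{2m+2}j\ge j\log\frac{e\ell}j-2 .$$
The sequence $H_\ell-\log\ell$ decreases, so for $\ell\ge4$,
$$K_+(1,\ell)-\log\ell\le\tfrac{19}{12}-\log4<\tfrac15 .$$
The sequence $H_k-\log(k+\frac12)$ decreases to Euler's constant, which exceeds $0.57$. Hence $K_-(1,\ell)-\log\ell>0.57-\log2>-\frac15$. ∎

## 7 A remark on transition densities

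We return to a general system satisfying (UFG)$_\ell$ with $\ell\ge2$. As in [11], let
$$h(x)=\det\sum_{\alpha\in I\setminus\{0\}}V_{[\alpha]}(x)V_{[\alpha]}(x)^{\mathsf T},\qquad E=\{h>0\}.$$
We use the following facts from [10] and [11, Section 7]. For $x\in E$, the law of $X(t,x)$ has a smooth density $p(t,x,\cdot)$, which vanishes outside $E$. For $t\le T$ and $x,y\in E$, the function $p$ and each of its derivatives in $(x,y)$ are bounded by
$$C\,\big(t\,(h(x)\vee h(y))\big)^{-a}\exp(-b|x-y|^2/t), \tag{10}$$
where $C,a,b>0$ depend on $T$ and on the order of the derivative. In particular,
$$M_1=\sup_{z\in E}p(t/2,z,y)\qquad\text{and}\qquad M_2=\sup_{z\in E}p(t/2,x,z)$$
are finite. For a given weight $j$, put $\Gamma_t(\lambda)=(1\wedge t\lambda)^{-j/2}\lambda^{K_+(j,\ell)}$. A superscript on a vector field indicates the variable on which it acts.

**Theorem 14** (1) *Assume (UFG)$_\ell$ with $\ell\ge2$, and let $T>0$. There is a $C$ with the following property. Let $t\in(0,T]$, $x,y\in E$ and $p=p(t,x,y)>0$, and put $\Lambda_i=2+\log^+(M_i/p)$. Then for $\alpha\in I\setminus\{0\}$ and $j=\|\alpha\|$,*
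$$|V^x_{[\alpha]}p|\le C\,\Gamma_t(\Lambda_1)\,p,\qquad|V^y_{[\alpha]}p|\le C\,\Gamma_t(\Lambda_2)\,p .$$

(2) *Let $\ell\ge4$, $1\le j\le \ell$ and $j\ne2$. If $K_+(j,\ell)$ is replaced by a number smaller than $K_-(j,\ell)$, then the first estimate fails at $t=2$, for some $\alpha$ of weight $j$, for the system (6) with $n+1=\lfloor\ell/2\rfloor$.*

*Proof.* (1) Put $s=t/2$. By (10), for $x\in E$ and bounded Borel $f$,
$$V_{[\alpha]}P_sf(x)=\int_EV^x_{[\alpha]}p(s,x,z)f(z)\,dz .$$
Approximating $f$ almost everywhere, we see that at such $x$ Theorem 1 holds for $V_{[\alpha]}$ and every Borel $f$ with $0\le f\le1$. The choice $f=1_E\,p(s,\cdot,y)/M_1$ and the Chapman–Kolmogorov equation give the first estimate.

For the second estimate we first restate Theorem 1. The function $\Gamma_s$ is increasing, and
$$\Gamma_s(\Lambda)\le\Gamma_s(\lambda)(1\vee\Lambda/\lambda)^{K_+(j,\ell)}\le C\,\Gamma_s(\lambda)e^{\Lambda/\lambda}.$$
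Hence, for nonnegative $f\in C_b^\infty$ and $\lambda\ge2$,
$$|V_{[\alpha]}P_sf|\le C\,\Gamma_s(\lambda)\,\|f\|_\infty^{1/\lambda}(P_sf)^{1-1/\lambda}. \tag{11}$$
At a zero of $P_sf$ both sides vanish, since a zero is a minimum.

On $\mathbf R^N\times\mathbf R$, with last coordinate $\zeta$, consider the system
$$\hat V_i=-V_i-(\operatorname{div}V_i)\,\partial_\zeta\quad(0\le i\le d),\qquad\hat V_{d+1}=\partial_\zeta .$$
The map $V\mapsto V+(\operatorname{div}V)\partial_\zeta$ preserves brackets, and $\partial_\zeta$ commutes with all these fields. So the new system satisfies (UFG)$_\ell$.

Its generator maps $e^\zeta\phi$ to $e^\zeta(L^*+\frac12)\phi$, where $\phi$ is a function on $\mathbf R^N$ and $L^*$ is the formal adjoint of $L$. The last coordinate of the associated diffusion has bounded coefficients, and therefore Gaussian tails. Itô's formula and the forward equation show that its semigroup satisfies
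$$\hat P_s\big(e^\zeta p(s,x,\cdot)\big)=e^{\zeta+s/2}\,p(t,x,\cdot).$$

Take a smooth $\omega\ge0$, supported in $(-1,1)$, with $\sum_{k\in\mathbf Z}\omega(\zeta-k)=1$. Put
$$f_k=\omega(\zeta-k)\,e^\zeta p(s,x,\cdot)/M_2,\qquad a_k=\hat P_sf_k(y,0).$$
Then $0\le f_k\le e^{k+1}$ and $\sum_ka_k=e^{s/2}p/M_2$. The Gaussian tails give $a_k\le Ce^{-k^2/C}$, and the same bound holds for $\hat P_sf_k$ near $(y,0)$. By (11), the series $\sum_k\hat P_sf_k$ may therefore be differentiated term by term along $\hat V_{[\alpha]}$. Using (11) and Hölder's inequality, we obtain
$$\frac{|V^y_{[\alpha]}p+(\operatorname{div}V_{[\alpha]})(y)\,p|}{M_2}\le C\,\Gamma_s(\lambda)\sum_ke^{(k+1)/\lambda}a_k^{1-1/\lambda}\le C\,\Gamma_s(\lambda)\Big(\sum_ka_k\Big)^{1-2/\lambda}\Big(\sum_k(e^{k+1}a_k)^{1/2}\Big)^{2/\lambda}.$$
The right side is at most $C\,\Gamma_t(\lambda)(p/M_2)^{1-2/\lambda}$. Taking $\lambda=\Lambda_2$ gives the second estimate.

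(2) For the system (6), $h$ is bounded below. By (10), $M_1$ and $\int p(2,z,z')^{1/2}dz'$ are bounded uniformly in the space variables. Suppose that the first estimate holds at $t=2$ with an exponent $\kappa\ge0$, for all $\alpha$ of weight $j$. Where $p\ge e^{-4q}$ we have $\Lambda_1\le Cq$. Elsewhere, $\Lambda_1^\kappa p\le Cp^{3/4}\le Ce^{-q}p^{1/2}$. Integrating against $f\in\mathcal C_q$ gives
$$|V_{[\alpha]}P_2f|\le Cq^\kappa P_2f+Ce^{-q}\le Cq^\kappa P_2f .$$
This is (8), so Proposition 13 yields $\kappa\ge K_-(j,\ell)$. ∎

Theorem 14 gives a directional form of the flatness property in [11, Theorem 18(2)]. Fix $T_0>0$ and $x_0\in E$, and let $\rho=p(T_0,x_0,\cdot)$. For $m\ge3$ and $\alpha\in I\setminus\{0\}$ of weight $j$, we have $|V_{[\alpha]}\log\rho|\le C(\log m)^{K_+(j,\ell)}$ on the set $\{\rho\ge1/(2m)\}$. Starting from a point where $\rho\ge1/m$, the density therefore changes by a factor of at most $2$ along the flow of $V_{[\alpha]}$ for a time of order $(\log m)^{-K_+(j,\ell)}$. In the directions of the noise this time is of order $(\log m)^{1/2-H_\ell}$.
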